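# Coinductive Proofs for Probabilistic Hyperliveness against a Random Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relation HyCo of Correnson and Finkbeiner proves hyperproperties $\forall^*\exists^*\psi$, with $\psi$ a safety relation, by coinduction. It is sound but incomplete, and it does not cover probabilistic choice. We extend it to countable systems that combine nondeterminism and probability. Quantifiers range over schedulers, and $\psi$ is required of a coupling. The extended relation inspects finitely many moves of the universal player in advance, treats them as random, and may abandon cases of total expected weight $\delta$. We prove that a property holds if and only if it is provable for every $\delta>0$, provided that $\psi$ is a safety relation that leaves finitely many existential moves available at each step. No prophecy variables are needed. Without the finiteness assumption, and for all Borel relations after adding one existential quantifier, the rules characterize validity against almost every opponent, up to an arbitrarily small loss of probability. Proofs with $\delta=0$ remain sound against all schedulers.

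## 1 Introduction

Many requirements on reactive systems ask that every behavior be matched by another one. Refinement matches the behaviors of an implementation with those of a specification, and information-flow policies match a behavior with one that has different secrets. For a randomized system, a behavior is a probability distribution on infinite traces. Refinement then says that for every scheduler of the implementation, some scheduler of the specification induces the same distribution.

For systems without probabilities, Correnson and Finkbeiner [9] introduced the coinductive relation HyCo. Their main theorem states that membership in HyCo implies $\forall^m\exists^n\psi$ for every safety relation $\psi$. The converse fails, because the right existential move may depend on the future of the universal traces. They leave completeness open and suggest prophecy variables, which are known to suffice for finite-state systems [6, 21].

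Two obstacles stand in the way of a complete method for randomized systems. Prophecies interact badly with probabilistic reasoning: their standard rules become unsound in the logic Eris, for example [17]. Finite lookahead is a safer substitute, but it only produces witnesses that depend continuously on the universal run [14]. Such witnesses can fail to exist even for one-state systems.

We show that finite lookahead suffices once the universal player is made *random*. A proof receives an error credit $\delta$, which it spends to discard unlikely moves. Under a finiteness assumption, a false property has a counterexample that persists under all sufficiently late changes to the universal player's choices. Discarding that counterexample has a fixed positive price, which a small credit cannot pay. Conversely, a true property can be proved with any positive credit. Our contributions are as follows.

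1. We define a coinductive relation pHyCo for countable probabilistic systems and safety relations. Proofs with credit $0$ are sound without any branching assumption. On countable systems, this contains the main theorem of [9] (Proposition 3.4).

2. We determine the infimum of the credits with which a property can be proved. It equals the expected probability that the existential player falls short by against a random opponent (Theorem 3.1).

3. For safety relations with finitely many admissible existential moves per step, we prove that validity is equivalent to provability with every positive credit (Theorem 3.3). The coinduction hypothesis can be built from finite rational data. Under this assumption, the result covers trace refinement of Markov decision processes and differential privacy of infinite streams.

4. We extend the characterization to Borel relations and countable branching, up to an arbitrarily small loss of probability. A fixed distribution on opponents then captures almost all of them, and quantifying over the distribution captures all (Theorem 6.2).

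The proofs have not been mechanized.

## 2 Preliminaries

### 2.1 Probabilistic Transition Systems

A *probabilistic transition system* (PTS) is a tuple $(\mathcal S,\mathcal E,\mathcal I,A)$ with countable sets of states $\mathcal S$ and events $\mathcal E$, and an initial state $\mathcal I$. Each state $s$ has a nonempty countable set $A(s)$ of *moves*, which are probability distributions on $\mathcal E\times\mathcal S$. A PTS with one move per state is a *Markov chain*.

A *step* from $s$ is a triple $x=(a,e,s')$ with $a\in A(s)$ and $a(e,s')>0$. *Paths* and *runs* are finite and infinite sequences of consecutive steps. The *trace* of a run is its sequence of events. We write $A(\pi)$ for the moves at the last state of a path $\pi$, and $[\pi]$ for the set of runs extending $\pi$. These cylinders are clopen and generate a Polish topology.

A *scheduler* $\sigma$ assigns to each path $\pi$ a distribution $\sigma(\pi)$ on $A(\pi)$. It is *pure* if all these distributions are Dirac. Let $\Pr^\sigma_\pi$ be the law of the run that starts with $\pi$ and then follows $\sigma$. For $\rho$ extending $\pi$,

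$$\Pr\nolimits^\sigma_\pi[\rho\,(a,e,s')]=\Pr\nolimits^\sigma_\pi[\rho]\cdot\sigma(\rho)(a)\cdot a(e,s').$$

We omit $\pi$ when it is empty.

### 2.2 Measures

We write $|\mu|$ for total mass and $\|\cdot\|$ for the total variation norm. By outer regularity, an inequality between finite measures on runs holds as soon as it holds on cylinders. We use three classical results [15, 16].

- **Lévy's theorem.** If increasing $\sigma$-algebras $\mathcal F_t$ generate the $\sigma$-algebra of a finite measure up to null sets, then $\mathbb E[f\mid\mathcal F_t]\to f$ in $L^1$ for every integrable $f$.
- **Prokhorov's theorem.** A uniformly tight sequence of measures of bounded mass on a Polish space has a weakly convergent subsequence.
- **The Jankov–von Neumann theorem.** If $Z\subseteq X\times Y$ is Borel and $X,Y$ are standard Borel, then the projection of $Z$ to $X$ is universally measurable. On it there is a universally measurable function whose graph lies in $Z$.

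### 2.3 Probabilistic Hyperproperties

Fix systems $\mathit{TS}_1,\dots,\mathit{TS}_k$ with $k=m+n\ge1$. Components $i\le m$ are *universal* and the others are *existential*. We apply a relation $\psi\subseteq\prod_i\mathcal E_i^\omega$ to runs through their traces. It is a *safety relation* if it is closed. Equivalently, a tuple lies in $\psi$ whenever all its finite prefixes extend to members of $\psi$.

For a tuple of steps $\vec x$ with events $\vec e$, the *derivative* of $\psi$ is, as in [9],

$$\Delta_{\vec x}\psi=\{\vec\tau\mid \vec e\,\vec\tau\in\psi\}.$$

Derivatives of safety relations are safety relations.

A *partial coupling* of finite measures $\mu_1,\dots,\mu_k$ on runs is a measure $\gamma$ on tuples of runs whose marginals satisfy $\gamma_i\le\mu_i$. Let $\Phi_\psi(\mu_1,\dots,\mu_k)$ be the supremum of $\gamma(\psi)$ over all partial couplings.

**Definition 2.1.** Fix weights $w_1,\dots,w_k>0$ and a threshold $p\ge0$. A *$p$-answer* to schedulers $\sigma_1,\dots,\sigma_m$ consists of schedulers $\sigma_{m+1},\dots,\sigma_k$ and a partial coupling $\gamma$ of the measures $w_i\Pr^{\sigma_i}$ with $\gamma(\psi)\ge p$. We write $\models\forall^m\exists^n[\psi]_{\ge p}$ if all $\sigma_1,\dots,\sigma_m$ have a $p$-answer.

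A partial coupling of trace distributions lifts to runs, by sampling each run from its conditional law given its trace. The definition therefore depends only on trace distributions. It has the following instances.

*Ordinary hyperliveness.* A countable labeled transition system (LTS) becomes a PTS with one Dirac move for each observable transition $s\overset{e}{\rightsquigarrow}s'$ of [9]. Dead ends are removed first. Universal states without infinite traces are deleted, and the property is vacuous if an initial state is among them. Existential dead ends receive a loop with a fresh event that occurs nowhere in $\psi$. With all weights and $p$ equal to $1$, an answer to pure schedulers exists exactly when their runs have existential partners in $\psi$. By Lemma 2.3 below, we recover the usual meaning of $\forall^m\exists^n\psi$.

*Trace refinement.* Take $m=n=1$ and $w_1=w_2=p=1$, and let $\psi$ be equality of traces. This is trace refinement of labeled Markov decision processes [11].

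*Differential privacy.* Keep equality, and take $w_1=1$, $w_2=e^\varepsilon$ and $p=1-\zeta$. For trace distributions $\mu$ and $\nu$, the largest mass on the diagonal is

$$|\mu\wedge e^\varepsilon\nu|=1-\sup_B\big(\mu(B)-e^\varepsilon\nu(B)\big).$$

It reaches $p$ exactly when $\mu(B)\le e^\varepsilon\nu(B)+\zeta$ for all Borel sets $B$ (cf. [5]).

We need two elementary facts.

**Lemma 2.2.** $|\Phi_\psi(\vec\mu)-\Phi_\psi(\vec\mu')|\le\sum_i\|\mu_i-\mu_i'\|$.

*Proof.* Let $\gamma$ be a partial coupling of $\vec\mu$. Let $h_i\in[0,1]$ be the density of $\mu_i\wedge\mu_i'$ with respect to $\mu_i$. Multiplying $\gamma$ by $\prod_i h_i$ gives a partial coupling of $\vec\mu'$. The mass removed is at most $\sum_i\int(1-h_i)\,d\mu_i\le\sum_i\|\mu_i-\mu'_i\|$. The other direction is symmetric. ∎

An *opponent* is a tuple $o=(o_1,\dots,o_m)$ of pure schedulers for the universal systems. It assigns a move to each *coordinate* $(i,\pi)$ with $i\le m$. Opponents form a countable product of countable discrete spaces.

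**Lemma 2.3.** Let $\psi$ be a safety relation. If every opponent has a $p$-answer, then $\models\forall^m\exists^n[\psi]_{\ge p}$.

*Proof.* Being a $p$-answer to $o$ is expressed by countably many inequalities between Borel functions of $o$, the existential schedulers and $\gamma$. Hence there is a universally measurable choice of answers $(\sigma^o_{m+1},\dots,\sigma^o_k,\gamma^o)$.

Given $\sigma_1,\dots,\sigma_m$, draw the moves $o_i(\pi)$ independently from $\sigma_i(\pi)$. Then $\mathbb E\Pr^{o_i}=\Pr^{\sigma_i}$. For $i>m$, put

$$\sigma_i(\pi)=\frac{\mathbb E\big[\Pr^{\sigma_i^o}[\pi]\;\sigma_i^o(\pi)\big]}{\mathbb E\big[\Pr^{\sigma_i^o}[\pi]\big]},$$

with an arbitrary value if the denominator is zero. Induction on paths gives $\mathbb E\Pr^{\sigma_i^o}=\Pr^{\sigma_i}$. These schedulers and $\mathbb E\gamma^o$ form a $p$-answer. ∎

## 3 Probabilistic Hyperliveness, Coinductively

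Until Section 6, all relations are safety relations. We fix a *prior* $\lambda$, which assigns to each universal state a distribution with full support on its moves. We write $\lambda_\pi$ for the distribution at the last state of $\pi$. The *random opponent* draws each $o_i(\pi)$ independently from $\lambda_\pi$. Expectations over $o$ refer to this distribution.

### 3.1 From States to Frontiers

HyCo relates states. To record lookahead and partial knowledge of coin flips, we relate weighted sets of paths.

A *frontier* at $s$ is a summable function $d$ from paths starting at $s$ to $[0,\infty)$, such that no path in its support is a proper prefix of another. It is *finite* if its support is finite. Its mass is $|d|$, and under a scheduler it denotes the measure

$$[\![d]\!]^\sigma=\sum_\pi d(\pi)\Pr\nolimits^\sigma_\pi .$$

We write $x\cdot d$ for the frontier obtained by prefixing every path with $x$.

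Let $\alpha$ be a distribution on $A(\pi)$. The *expansion* $d[\pi\leftarrow\alpha]$ removes $\pi$ and gives weight $d(\pi)\alpha(a)a(e,s')$ to each path $\pi\,(a,e,s')$. If $d(\pi)=0$, it leaves $d$ unchanged. Expansion preserves mass, and it preserves $[\![d]\!]^\sigma$ when $\sigma(\pi)=\alpha$. For a tuple of frontiers, $\vec d[i,\pi\leftarrow\alpha]$ expands component $i$.

For a tuple $\vec d$ and an opponent starting at its universal states, define the *value* and the expected *shortfall* by

$$\begin{aligned}
\mathrm{val}(\vec d,\psi,o)&=\sup_{\sigma_{m+1},\dots,\sigma_k}\Phi_\psi\big([\![d_1]\!]^{\sigma_1},\dots,[\![d_k]\!]^{\sigma_k}\big),\quad\text{where }\sigma_i=o_i\text{ for }i\le m,\\
\mathrm{sf}(\vec d,\psi,p)&=\mathbb E\big[(p-\mathrm{val}(\vec d,\psi,o))^+\big].
\end{aligned}$$

As in Lemma 2.3, each set $\{o\mid\mathrm{val}>r\}$ is a projection of a Borel set, so the expectation is defined. Lemma 2.2 gives

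$$|\mathrm{sf}(\vec d,\psi,p)-\mathrm{sf}(\vec d',\psi,p)|\le\sum_i\|d_i-d_i'\|_1. \tag{1}$$

### 3.2 A Coinductive Relation with Error Credits

A *judgment* $\langle\vec d;\psi;p;\delta\rangle$ consists of $k$ frontiers, a safety relation, a *demand* $p\ge0$ and a *credit* $\delta\ge0$. For a set $R$ of judgments, let $F(R)$ be the least set closed under the following rules.

$$\textsf{Look-L}\quad\frac{i\le m\qquad d_i(\pi)>0\qquad\forall a\in A(\pi).\ \langle\vec d[i,\pi\leftarrow a];\psi;p;\delta_a\rangle\qquad\sum_a\lambda_\pi(a)\delta_a\le\delta}{\langle\vec d;\psi;p;\delta\rangle}$$

$$\textsf{Look-R}\quad\frac{i>m\qquad d_i(\pi)>0\qquad\langle\vec d[i,\pi\leftarrow\alpha];\psi;p;\delta\rangle}{\langle\vec d;\psi;p;\delta\rangle}$$

$$\textsf{Split}\quad\frac{\forall j.\ \langle\vec d^{\,j};\psi;p_j;\delta_j\rangle\qquad\sum_j\vec d^{\,j}\le\vec d\qquad\sum_jp_j\le p\qquad\big(p-\sum_jp_j\big)+\sum_j\delta_j\le\delta}{\langle\vec d;\psi;p;\delta\rangle}$$

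$$\textsf{Deriv}\quad\frac{\Delta_{\vec x}\psi\ne\emptyset\qquad p\le\min_i|d_i|\qquad\langle\vec d;\Delta_{\vec x}\psi;p;\delta\rangle\in R}{\langle\vec x\cdot\vec d;\psi;p;\delta\rangle}$$

Look-L reveals one move of the opponent and distributes the credit according to the prior. Look-R commits to a possibly randomized existential move. Split ranges over a countable family. It couples parts of the frontiers and pays for any demand that it drops. With no premises it closes a goal with $p\le\delta$, and with one premise it can discard credit. Deriv consumes a first step shared by all paths of each frontier.

The operator $F$ is monotone. We define $\texttt{phyco}=\nu F$ and call its members *provable*. Let $\vec w$ be the tuple of frontiers that put weight $w_i$ on the empty path at $\mathcal I_i$, and let

$$J_\delta=\langle\vec w;\psi;p;\delta\rangle .$$

**Theorem 3.1 (Required credit).** For all PTSs, all priors and all safety relations $\psi$:

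1. If $J_0$ is provable, then $\models\forall^m\exists^n[\psi]_{\ge p}$.
2. If $J_\delta$ is provable, then $\mathrm{sf}(\vec w,\psi,p)\le\delta$.
3. If $\mathrm{sf}(\vec w,\psi,p)<\delta$, then $J_\delta$ is provable. The coinduction hypothesis can be chosen to contain only finite frontiers, rational numbers and iterated derivatives of $\psi$.

To pass from the random opponent to all schedulers, we use a condition in the spirit of finite invisible nondeterminism [1].

**Definition 3.2.** The systems have *finite choice* for $\psi$ if the following holds for every $t\ge0$. Take any paths from the initial states, of length $t+1$ in the universal systems and of length $t$ in the existential ones. Then the tuples of runs in $\psi$ that extend these paths use only finitely many different moves in step $t+1$.

This holds whenever each existential state has finitely many moves. It also allows existential inputs from an infinite domain when $\psi$ determines them from the universal events so far. State spaces, supports of moves and universal branching may all be infinite.

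**Theorem 3.3 (Soundness and completeness).** Let $\psi$ be a safety relation for which the systems have finite choice. For every prior,

$$\models\forall^m\exists^n[\psi]_{\ge p}\quad\iff\quad J_\delta\in\texttt{phyco}\ \text{ for all }\delta>0 .$$

We prove Theorem 3.1 in Sections 3.4 and 4, and Theorem 3.3 in Section 5.

### 3.3 Incremental Proofs

Since $F$ is monotone, parameterized coinduction [13] applies as it does in [9]. Judgments can be added to the hypothesis during a proof and used after an application of Deriv.

Recall that HyCo is the largest set of pairs $(\vec s,\psi)$ such that all universal transitions can be answered by existential transitions leading to a pair $(\vec s',\Delta_{\vec x}\psi)$ in the set with $\Delta_{\vec x}\psi\neq\emptyset$.

**Proposition 3.4.** Consider countable LTSs, with all weights and $p$ equal to $1$. If $(\vec{\mathcal I},\psi)$ is in HyCo, then $J_0$ is provable.

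*Proof.* Removing dead ends only deletes universal moves and adds existential ones, so it preserves membership in HyCo. Associate with each member $(\vec s,\psi)$ the judgment with unit weight on the empty paths at $\vec s$, demand $1$ and credit $0$. These judgments form a postfixed point of $F$. Apply Look-L once per universal component, play the answers of HyCo with Look-R, and apply Deriv. ∎

**Example 3.5 (Unbounded prediction).** Let $\mathit{TS}_1$ and $\mathit{TS}_2$ be one-state LTSs emitting all words over $\{\mathtt a,\mathtt b,\mathtt c\}$ and $\{\mathtt b,\mathtt c\}$ respectively. The second trace must always announce the next letter other than $\mathtt a$ in the first:

$$\psi=\square\big((\mathtt b_2\wedge(\mathtt a_1\,\mathsf W\,\mathtt b_1))\vee(\mathtt c_2\wedge(\mathtt a_1\,\mathsf W\,\mathtt c_1))\big).$$

Use the uniform prior and the hypothesis $\{J_\delta\mid\delta>0\}$. Given $\delta$, choose $N$ with $3^{-N}\le\delta/2$. Apply Look-L until $\mathtt b$ or $\mathtt c$ appears, at most $N$ times. Give the branch $\mathtt a^N$ credit $1$ and close it by Split. Give every other branch credit $\delta/2$.

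On the branch $\mathtt a^t\mathtt b$, answer with $\mathtt b^{t+1}$ and apply Deriv $t+1$ times. This leads to $J_{\delta/2}$, which is in the hypothesis. The case of $\mathtt c$ is symmetric. Theorem 3.3 now gives $\forall\exists\psi$ for all traces, including those that end in $\mathtt a^\omega$.

**Example 3.6 (Lookahead on both sides).** Two Markov chains emit pairs of independent fair bits, $(X_t,X'_t)$ and $(Y_t,Y'_t)$. Let $\psi$ require $Y_t=X_{t+1}$ and $X'_t=Y'_{t+1}$ for all $t$. A step-by-step coupling, in which each chain's next coins are fresh given the joint past, satisfies $\psi$ with probability $0$. We prove probability $1$ with credit $0$.

The hypothesis has one judgment for all bits $b,b'$ and each demand $q>0$. Its relation is $\psi\wedge X_0=b\wedge Y_0'=b'$. Its left frontier puts weight $q/2$ on each step with $X_0=b$, and its right frontier puts weight $q/2$ on each step with $Y'_0=b'$.

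Expand all paths once and split into four parts of demand $q/4$. The part indexed by bits $c,c'$ holds the left paths $(b,c')(c,*)$ and the right paths $(c,b')(*,c')$. Deriv takes it to the hypothesis with parameters $c,c',q/4$. The initial judgment reaches the hypothesis in the same way, after one expansion on each side and a Split that identifies $X_0$ with $Y_0'$.

### 3.4 Soundness Proof

#### Informal proof

Once the opponent is fixed, the demand flows down the proof tree. Some of it is dropped at Split nodes, and the credit bounds the expected amount. The rest follows infinite branches, which spell out runs in $\psi$. Different branches may choose different existential moves after the same path. Averaging these choices with the frontier weights produces a single scheduler.

#### Formal proof

*Proof of Theorem 3.1(1) and (2).* Suppose $J_\delta$ is provable. Choose a derivation in $F(\texttt{phyco})$ for each provable judgment, and graft these derivations together starting from $J_\delta$. The result is a countable tree. Each derivation is well founded, so every infinite branch contains infinitely many applications of Deriv.

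Let $p^v$, $\delta^v$ and $d_i^v$ be the data at a node $v$. Let $h_i^v$ be the path consumed by Deriv on the way to $v$, and put $D_i^v=h_i^v\cdot d_i^v$. Deriv leaves $D_i$ unchanged. A Look node acting on $\rho$ in component $i$ is said to *expand* $(i,h_i^v\rho)$.

No pair $(i,\pi)$ is expanded twice on a branch. Just after its expansion, the support of $D_i$ contains no prefix of $\pi$. This remains true, because every later support path extends a current one.

*Stage 1: losses.* For an opponent $o$, form the subtree $\mathcal T_o$ by keeping only the premise $o_i(\pi)$ at each Look-L node that expands $(i,\pi)$. Define the *loss* $\ell(v)$ as $p^v-\sum_jp_j$ at Split nodes and as $0$ elsewhere. Put $L(o)=\sum_{v\in\mathcal T_o}\ell(v)$.

The coordinates queried on a branch are distinct. Hence the probability $\kappa(v)$ that $v\in\mathcal T_o$ is the product of the prior probabilities on the branch to $v$, and it is positive. Every rule ensures

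$$\kappa(v)\ell(v)+\sum_{u\text{ child of }v}\kappa(u)\delta^u\le\kappa(v)\delta^v .$$

Summing level by level gives $\mathbb E L\le\delta$. If $\delta=0$, all losses vanish and $L(o)=0$ for every $o$.

We now fix $o$ and construct a $(p-L(o))$-answer to it. This gives (2), and by Lemma 2.3 it also gives (1).

*Stage 2: the coupling.* In $\mathcal T_o$, each $p^v$ equals $\ell(v)$ plus the demands of the children of $v$. Start with mass $p$ at the root, stop mass $\ell(v)$ at $v$, and pass mass $p^u$ to each child $u$. The mass that is never stopped defines a measure $Q$ on infinite branches, with

$$|Q|=p-L(o),\qquad Q(\text{branches through }v)\le p^v .$$

Along an infinite branch, the paths $h_i^v$ converge to runs. All derivatives on the branch are nonempty and $\psi$ is a safety relation, so these runs lie in $\psi$. Let $\gamma$ be the image of $Q$ under this continuous map. Then $\gamma(\psi)=p-L(o)$.

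*Stage 3: the schedulers.* Fix a component $i$. Write $D^v[\pi]$ for the total weight in $D_i^v$ of the paths extending $\pi$, including $\pi$ itself. An *antichain* is a set of nodes of $\mathcal T_o$ no two of which lie on one branch.

Suppose the support of $D_i^v$ contains no proper prefix of $\pi$. By inspection of the rules, the same holds at the children of $v$ in $\mathcal T_o$, and their values $D^u[\pi]$ sum to at most $D^v[\pi]$. Consequently,

$$\sum_{u\in C}D^u[\pi]\le D^v[\pi]\quad\text{for every antichain $C$ in the subtree at $v$.} \tag{2}$$

Let $U(\pi)$ be the antichain of nodes that expand $(i,\pi)$, and let $\alpha_u$ be the distribution used at $u\in U(\pi)$. Put $W(\pi)=\sum_{u\in U(\pi)}D_i^u(\pi)$. Applying (2) to the root and the empty path shows $W(\pi)\le w_i$. Choose $\sigma_i$ so that

$$W(\pi)\,\sigma_i(\pi)=\sum_{u\in U(\pi)}D_i^u(\pi)\,\alpha_u .$$

For $i\le m$, every $\alpha_u$ is $o_i(\pi)$, so we can and do take $\sigma_i=o_i$.

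We claim that every antichain $C$ satisfies

$$\sum_{v\in C}D^v[\pi]\le w_i\Pr\nolimits^{\sigma_i}[\pi]. \tag{3}$$

For the empty path this is (2). Assume it for $\pi$, and let $x=(a,e,s')$. Every node with $D^v[\pi x]>0$ lies strictly below some $u\in U(\pi)$. At the unique child of $u$ in $\mathcal T_o$, this weight equals $D_i^u(\pi)\alpha_u(a)a(e,s')$, and no proper prefix of $\pi x$ is in the support. By (2),

$$\sum_{v\in C}D^v[\pi x]\le W(\pi)\,\sigma_i(\pi)(a)\,a(e,s').$$

The induction hypothesis for $U(\pi)$ gives $W(\pi)\le w_i\Pr^{\sigma_i}[\pi]$. This proves (3).

*Stage 4: the marginals.* Let $\pi$ have length $t\ge1$. Let $C$ be the antichain of nodes $v$ with $h_i^v=\pi$ that are the premise of the $t$-th Deriv on their branch. The side condition of Deriv gives $p^v\le|d_i^v|=D^v[\pi]$. Therefore

$$\gamma_i[\pi]\le\sum_{v\in C}p^v\le w_i\Pr\nolimits^{\sigma_i}[\pi].$$

Thus $\gamma$ is a partial coupling of the required measures. ∎

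## 4 From Soundness to Completeness

An answer can use infinite information in two ways. Its coupling may correlate the first step with coins arbitrarily far in the future, and the whole answer may depend on all coordinates of the opponent. We remove each dependence by an application of Lévy's theorem.

Throughout this section, fix a judgment $\langle\vec d;\psi;p;\delta\rangle$ with finite frontiers.

### 4.1 Finitely Many Coins

A *plan* consists of a depth $N\ge1$, at least the length of every support path of $\vec d$, and a finite family $(\vec x^{\,j},\vec d^{\,j},p_j)_j$, subject to three conditions.

1. Each $\vec x^{\,j}$ is a tuple of steps with $\Delta_{\vec x^j}\psi\ne\emptyset$. Each $d_i^j$ is a finite rational frontier whose paths have length $N$ and begin with $x_i^j$.
2. The $p_j$ are rational, $0<p_j<\min_i|d_i^j|$, and $\sum_jp_j\le p$.
3. For each $i>m$, some scheduler $\sigma_i$ satisfies

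$$\sum_jd_i^j(\pi)\le[\![d_i]\!]^{\sigma_i}[\pi]\quad\text{for all $\pi$ of length $N$.} \tag{4}$$

There are countably many plans. A plan *fits* $o$ if (4) also holds for all $i\le m$ with $\sigma_i=o_i$. This depends only on the moves of $o$ at proper prefixes of the plan's support paths. The *cost* of a plan that fits $o$ is

$$c(o)=\Big(p-\sum_jp_j\Big)+\sum_j\big(p_j-\mathrm{val}(\vec d^{\,j},\psi,o)\big)^+ .$$

A plan that does not fit has cost $c(o)=p$. Costs are universally measurable and lie in $[0,p]$.

By the choice of $N$, for every $\pi$ of length $N$ we have

$$[\![d_i]\!]^{\sigma_i}\big|_{[\pi]}=[\![d_i]\!]^{\sigma_i}[\pi]\cdot\Pr\nolimits_\pi^{\sigma_i}. \tag{5}$$

In particular, (4) implies $\sum_j[\![d_i^j]\!]^{\sigma_i}\le[\![d_i]\!]^{\sigma_i}$.

**Lemma 4.1.** For every $o$, the infimum of $c(o)$ over all plans is at most $(p-\mathrm{val}(\vec d,\psi,o))^+$.

*Proof.* Let $r=\min(p,\mathrm{val}(\vec d,\psi,o))$ and $\eta>0$. We find a plan of cost at most $p-r+\eta$. If $r\le\eta$, the empty family suffices.

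Otherwise, put $\sigma_i=o_i$ for $i\le m$. Choose existential schedulers and a partial coupling $\gamma$ of the measures $M_i=[\![d_i]\!]^{\sigma_i}$ with $\gamma(\psi)>r-\eta$. After restricting and scaling, $\gamma$ is carried by $\psi$ and $r-\eta<|\gamma|\le p$.

Partition $\gamma$ according to the first tuple of steps. Keep finitely many nonzero pieces $\gamma^j$, with first steps $\vec x^{\,j}$, whose total mass exceeds $r-\eta$. Their derivatives $\Delta_{\vec x^j}\psi$ are nonempty. Choose rationals $0<p_j<|\gamma^j|$ with $\sum_jp_j>r-\eta$.

For large $N$, define $d_i^{j,N}(\pi)=\gamma_i^j[\pi]$ on paths of length $N$. These frontiers satisfy (4) for all $i$. Let $f_i^j$ be the density of $\gamma_i^j$ with respect to $M_i$. By (5), the density of $[\![d_i^{j,N}]\!]^{\sigma_i}$ is the conditional expectation of $f_i^j$ under $M_i$, given the first $N$ steps. Lévy's theorem yields

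$$\big\|[\![d_i^{j,N}]\!]^{\sigma_i}-\gamma_i^j\big\|\to0 .$$

Now $\Phi_\psi(\gamma_1^j,\dots,\gamma_k^j)=|\gamma^j|>p_j$. By Lemma 2.2, some $N$ satisfies

$$\Phi_\psi\big([\![d_1^{j,N}]\!]^{\sigma_1},\dots,[\![d_k^{j,N}]\!]^{\sigma_k}\big)>p_j\quad\text{for all }j .$$

By the same lemma, these strict inequalities survive rounding each $d_i^{j,N}$ down to a sufficiently close finite rational frontier $d_i^j$. They imply $p_j<|d_i^j|$ and $p_j<\mathrm{val}(\vec d^{\,j},\psi,o)$. We have obtained a plan that fits $o$ and has cost $p-\sum_jp_j<p-r+\eta$. ∎

### 4.2 Finitely Many Moves

Let $g$ be a frontier, $\sigma$ a scheduler and $T$ a finite prefix-closed set of paths. We *unroll $g$ along $T$* by applying the expansions $[\pi\leftarrow\sigma(\pi)]$ for $\pi\in T$, in order of increasing length. The result $g'$ has three properties.

- **(a)** $[\![g']\!]^{\sigma'}=[\![g]\!]^{\sigma'}$ for every $\sigma'$ that agrees with $\sigma$ on $T$.
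- **(b)** No support path of $g'$, and hence no extension of one, lies in $T$.
- **(c)** Suppose $\rho\notin T$, all proper prefixes of $\rho$ lie in $T$, and no support path of $g$ is longer than $\rho$. Then $g'(\rho)=[\![g]\!]^\sigma[\rho]$.

The first two are immediate. Under the assumptions of (c), the support of $g'$ contains neither a proper prefix nor a proper extension of $\rho$, so (c) follows from (a).

Let $R$ be the set of judgments $\langle\vec g;\chi;q;\beta\rangle$ with $\mathrm{sf}(\vec g,\chi,q)<\beta$ whose frontiers are finite and whose numbers are all rational.

**Lemma 4.2.** If $\vec d$ is finite and $\mathrm{sf}(\vec d,\psi,p)<\delta$, then $\langle\vec d;\psi;p;\delta\rangle\in F(R)$.

*Proof.* *Choosing what to observe.* Enumerate the plans, and let $c_1,c_2,\dots$ be their costs. By Lemma 4.1 and dominated convergence, $\mathbb E[\min_{l\le K}c_l]<\delta$ for some $K$.

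Let $T$ grow through finite sets of coordinates that are prefix-closed in each component and exhaust all coordinates. By Lévy's theorem, $\mathbb E[c_l\mid o|_T]\to c_l$ in $L^1$. We can therefore fix $T$ such that

$$\eta:=\delta-\mathbb E\Big[\min_{l\le K}\mathbb E[c_l\mid o|_T]\Big]>0 .$$

We also take $T$ large enough to contain all proper prefixes of the universal support paths of the first $K$ plans. Then $o|_T$ determines which of these plans fit.

For each assignment $\theta$ of moves to $T$, put

$$\delta_\theta=\eta+\min_{l\le K}\mathbb E[c_l\mid o|_T=\theta].$$

These credits have average $\delta$. For any tuple $\vec g$, let $\vec g^{\,\theta}$ be the result of unrolling its universal components along $T$ according to $\theta$. By (b), $\mathrm{val}(\vec g^{\,\theta},\psi,o)$ does not depend on $o|_T$. Using (a) and the independence of the coordinates, we obtain

$$\mathbb E\big[(q-\mathrm{val}(\vec g,\psi,o))^+\ \big|\ o|_T=\theta\big]=\mathrm{sf}(\vec g^{\,\theta},\psi,q). \tag{6}$$

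*Executing a plan.* We show that $\langle\vec d^{\,\theta};\psi;p;\delta_\theta\rangle\in F(R)$ for each $\theta$. Take a plan that attains the minimum in $\delta_\theta$. If it does not fit, then $\delta_\theta\ge p$ and the empty Split applies. If it fits, (6) gives

$$\Big(p-\sum_jp_j\Big)+\sum_j\mathrm{sf}\big((\vec d^{\,j})^\theta,\psi,p_j\big)=\delta_\theta-\eta . \tag{7}$$

Let $i\le m$, let $o$ extend $\theta$, and let $\rho$ lie in the support of some $(d_i^j)^\theta$. Then $\rho\notin T$, its proper prefixes lie in $T$, and its length is at least $N$. By (c) and the fit,

$$\sum_j(d_i^j)^\theta(\rho)=\sum_j[\![d_i^j]\!]^{o_i}[\rho]\le[\![d_i]\!]^{o_i}[\rho]=d_i^\theta(\rho).$$

For $i>m$, use Look-R to unroll $d_i$ along the proper prefixes of the plan's support paths, with the scheduler from (4). By (c), the result dominates $\sum_jd_i^j$. The current frontiers now dominate $\sum_j(\vec d^{\,j})^\theta$ in every component.

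By (1) and (7), we can choose finite rational $\vec g^{\,j}\le(\vec d^{\,j})^\theta$ and rational $\delta_j$ such that

$$p_j<\min_i|g_i^j|,\qquad\mathrm{sf}(\vec g^{\,j},\psi,p_j)<\delta_j,\qquad\Big(p-\sum_jp_j\Big)+\sum_j\delta_j\le\delta_\theta .$$

Apply Split with the premises $\langle\vec g^{\,j};\psi;p_j;\delta_j\rangle$. Each $\vec g^{\,j}$ has the form $\vec x^{\,j}\cdot\vec g'$. Removing the first steps identifies its partial couplings carried by $\psi$ with those of $\vec g'$ carried by $\Delta_{\vec x^j}\psi$. The coordinates of $o$ beyond these steps form a random opponent at the successor states. Hence

$$\mathrm{sf}(\vec g',\Delta_{\vec x^j}\psi,p_j)=\mathrm{sf}(\vec g^{\,j},\psi,p_j)<\delta_j,$$

and Deriv applies with a premise in $R$.

*Making the observations.* List $T$ in order of increasing length. For an assignment $\theta'$ to an initial segment of the list, let $\vec d^{\,\theta'}$ be the partially unrolled tuple. Let $\delta_{\theta'}$ be the conditional average of $\delta_\theta$ given $\theta'$. We show by downward induction on the segment that $\langle\vec d^{\,\theta'};\psi;p;\delta_{\theta'}\rangle\in F(R)$.

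Full assignments were treated above. If the next coordinate lies in the current support, apply Look-L. If it does not, all extensions of $\theta'$ by that coordinate leave the frontiers unchanged. One of them has credit at most the average $\delta_{\theta'}$, and a Split with this single premise applies. The empty assignment gives the lemma. ∎

*Proof of Theorem 3.1(3).* Lemma 4.2 gives $R\subseteq F(R)$, so $R\subseteq\texttt{phyco}$. It also gives $J_\delta\in F(R)\subseteq\texttt{phyco}$. The rules change the relation only by taking derivatives, so $R$ may be restricted to iterated derivatives of $\psi$. ∎

## 5 From Almost All Opponents to All Opponents

### 5.1 Taking Limits of Answers

By Theorem 3.1, all $J_\delta$ with $\delta>0$ are provable exactly when almost every opponent has value at least $p$. Finite choice rules out the exceptional opponents.

**Lemma 5.1.** Assume finite choice. If $o^j\to o$ and $\mathrm{val}(\vec w,\psi,o^j)\ge p$ for all $j$, then $o$ has a $p$-answer.

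*Proof.* Put $\sigma_i^j=o_i^j$ for $i\le m$. Choose existential schedulers $\sigma_i^j$ and partial couplings $\gamma^j$ of the measures $w_i\Pr^{\sigma_i^j}$, carried by $\psi$, with $|\gamma^j|\ge p-1/j$.

We first show by induction on $t$ that the images of the $\gamma^j$ on prefixes of length $t$ are uniformly tight. That is, for each $\eta>0$, one finite set of prefixes carries all but $\eta$ of every $\gamma^j$. The case $t=0$ is trivial.

For $i\le m$, choose a finite set of paths of length $t+1$ that carries nearly all of $\Pr^{o_i}$. For large $j$, the scheduler $o_i^j$ agrees with $o_i$ on their prefixes, so the same bound holds for $\Pr^{o_i^j}$. Enlarging the set handles the finitely many remaining $j$.

Combine these sets with the induction hypothesis. Up to a uniformly small mass, only finitely many tuples of paths occur with universal length $t+1$ and existential length $t$. By finite choice, only finitely many existential moves follow them. For each such move $a$,

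$$\gamma_i^j[\pi\,(a,e,s')]\le w_i\,a(e,s').$$

The right side is summable over $(e,s')$ and does not depend on $j$. Thus finitely many outcomes suffice, which completes the induction.

Intersecting these finite constraints over $t\ge1$, with errors $\eta2^{-t}$, gives a compact set that carries all but $\eta$ of every $\gamma^j$. By Prokhorov's theorem, we may assume that $\gamma^j$ converges weakly to some $\gamma$. Since $\psi$ is closed, $\gamma(\psi)\ge\limsup_j\gamma^j(\psi)\ge p$.

By a diagonal argument, we may also assume that every $\sigma_i^j(\pi)(a)$ converges. For fixed $i$ and $\pi$, the limits sum to at most $1$. Choose schedulers $\sigma_i$ that dominate the limits. For $i\le m$ this forces $\sigma_i=o_i$. Cylinders are clopen, so

$$\gamma_i[\pi]=\lim_j\gamma_i^j[\pi]\le w_i\lim_j\Pr\nolimits^{\sigma_i^j}[\pi]\le w_i\Pr\nolimits^{\sigma_i}[\pi].$$

This is a $p$-answer to $o$. ∎

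*Proof of Theorem 3.3.* If the property holds, the shortfall is $0$, and Theorem 3.1(3) applies to every $\delta>0$.

Conversely, suppose that every $J_\delta$ with $\delta>0$ is provable. By Theorem 3.1(2), almost every opponent has value at least $p$. The prior has full support, so every nonempty open set of opponents has positive probability. The opponents of value at least $p$ are therefore dense. Lemma 5.1 gives a $p$-answer to every opponent, and Lemma 2.3 concludes the proof. ∎

### 5.2 Positive Credit and Finite Choice Are Needed

**Proposition 5.2.**

1. In Example 3.5, $J_0$ is not provable. In particular, HyCo does not prove the property.
2. Without finite choice, all $J_\delta$ with $\delta>0$ can be provable for a false property.

*Proof.* (1) Suppose $J_0$ is provable. The tree of Section 3.4 then has no losses. Let $o$ always play $\mathtt a$. The subtree $\mathcal T_o$ contains a node $v$ with $p^v>0$ at which Deriv is applied for the first time on its branch. By symmetry, assume that it consumes the existential event $\mathtt b$.

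The branch to $v$ queries finitely many coordinates. So $v\in\mathcal T_{o'}$ for some opponent $o'$ with trace $\mathtt a^N\mathtt c^\omega$. In the coupling constructed for $o'$, the branches through $v$ have mass $p^v>0$. Almost all of them pair $\mathtt a^N\mathtt c^\omega$ with a trace that starts with $\mathtt b$. This contradicts the fact that they lie in $\psi$.

(2) Let $\mathit{TS}_1$ emit all words over $\{\mathtt a,\mathtt b\}$. Let $\mathit{TS}_2$ choose $N$ in its first move and emit $\mathtt a^N\mathtt b$, followed by any word. Let $\psi$ be equality. Under the uniform prior, almost every opponent has value $1$, so Theorem 3.1(3) applies to every $\delta>0$. The trace $\mathtt a^\omega$ has no match. ∎

## 6 From Safety Relations to Liveness

A relation $\psi$ is *analytic* if it is the projection of a safety relation $\psi^+$ that has one extra trace over $\mathbb N$. Every Borel relation is analytic [16], and so is every relation defined in LTL. For "eventually $\varphi$", the first letter of the extra trace can name a time at which $\varphi$ holds. Analytic relations are universally measurable, so Definition 2.1 applies to them.

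Let $\mathit{Any}$ be the one-state LTS that emits all words over $\mathbb N$. Add it as an existential component of weight $w_1$, and let $J^+_\delta$ be the initial judgment for $\psi^+$.

**Lemma 6.1.** Universal schedulers have a $p$-answer for $\psi$ if and only if they have one for $\psi^+$.

*Proof.* An answer for $\psi^+$ projects to an answer for $\psi$. Conversely, restrict a partial coupling to $\psi$ and append a universally measurable choice of the extra trace. The new marginal has mass at most $w_1$. Every probability measure on $\mathbb N^\omega$ is induced by a scheduler of $\mathit{Any}$, namely the one that plays its conditional probabilities. The new marginal is therefore dominated as required. ∎

A *history-dependent prior* is a prior on the unfoldings of the universal systems, whose states are the paths of the original systems. Unfolding changes neither the schedulers nor their answers.

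**Theorem 6.2.** Let $\psi$ be analytic, and let the PTSs be arbitrary.

1. If $J_0^+$ is provable, then $\models\forall^m\exists^n[\psi]_{\ge p}$.
2. All $J^+_\delta$ with $\delta>0$ are provable if and only if almost every opponent has a $p'$-answer for every $p'<p$. When the universal systems are Markov chains, this is equivalent to $\models\forall^m\exists^n[\psi]_{\ge p'}$ for all $p'<p$.
3. We have $\models\forall^m\exists^n[\psi]_{\ge p'}$ for all $p'<p$ if and only if all $J_\delta^+$ with $\delta>0$ are provable under every history-dependent prior.
4. For finite LTSs, with all weights and $p$ equal to $1$, there is a single history-dependent prior with the following property. For every $\omega$-regular $\psi$, the formula $\forall^m\exists^n\psi$ holds if and only if all $J_\delta^+$ with $\delta>0$ are provable.

*Proof.* Items (1) and (2) combine Theorem 3.1 with Lemma 6.1. Markov chains admit only one opponent.

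In (3), the forward direction follows from (2). For the converse, fix an opponent $o$ and number the coordinates $t=1,2,\dots$. Choose a prior that gives the move of $o$ at coordinate $t$ probability at least $1-2^{-t}$. The product of these probabilities is positive, so $o$ is an atom. By (2), it has a $p'$-answer for every $p'<p$. Now apply Lemma 2.3 to $\psi^+$ and use Lemma 6.1.

For (4), choose for each universal LTS a probability measure $\nu$ on runs that gives every ultimately periodic run positive mass. Every path extends to such a run. Hence $\lambda_\pi(a)=\nu[\pi x]/\nu[\pi]$, where $x$ is the step of the Dirac move $a$, has full support. Under this prior, the run of the random opponent has law $\nu$.

The tuples of universal runs without existential partners form an $\omega$-regular set. If this set is nonempty, it contains an ultimately periodic tuple, which has positive probability. The claim now follows from (2). ∎

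In item (3), the quantification over priors does the work of a prophecy. Theorem 3.3 and items (2) and (4) each use one prior, chosen independently of $\psi$ and of the existential systems.

## 7 Related Work and Discussion

### 7.1 Games and Prophecies

The closest work is that of Correnson and Finkbeiner [9], from which we take the coinductive treatment of $\forall^*\exists^*$ properties and the use of derivatives. Their relation corresponds to the game of Coenen et al. [8].

For refinement without probabilities, completeness under finiteness conditions goes back to the auxiliary variables of Abadi and Lamport [1] and the forward-backward simulations of Lynch and Vaandrager [20]. Beutner and Finkbeiner [6] proved that prophecies make the game complete for $\forall^*\exists^*$ HyperLTL on finite systems. Winter and Zimmermann [21] extended this to arbitrary quantifier prefixes, which we do not treat. These results do not cover probabilistic systems. For ordinary LTSs, the contribution of Theorem 3.3 is that finite lookahead and one number can replace predictions about the infinite future.

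### 7.2 Lookahead and Random Inputs

Look-L plays the role of the buffer in buffered simulation, whose power is characterized by continuous maps between runs [14]. The property in Example 3.5 has no continuous witness at $\mathtt a^\omega$. The idea that nondeterminism can be resolved after waiting long enough on a random input is familiar from the limit-deterministic automata of Courcoubetis and Yannakakis [10]. There the randomness belongs to the system. Our prior is a proof device, and Lemma 5.1 removes it from the conclusion.

### 7.3 Probabilistic Simulations and Coupling Logics

Probabilistic forward simulation characterizes the trace distribution precongruence [19], which is strictly finer than trace refinement. Compactness arguments for trace distributions, related to Lemma 5.1, appear in [7]. Trace refinement is undecidable already for finite systems [11], so Theorem 3.3 cannot yield a decision procedure. The judgments in our coinduction hypotheses are finite, but the hypotheses themselves may be infinite.

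Aguirre et al. [2] reason about couplings of Markov chains by guarded recursion. Avanzini et al. [4] prove completeness for a relational Hoare logic of almost surely terminating programs. We borrow error credits, and the method of proving a statement for every positive credit, from Eris [3]. Frontiers resemble the presampling tapes of Clutch [12].

Foxtrot [18] combines tapes and credits with nondeterministic scheduling, and presampling on the existential side is unsound there. In pHyCo, Look-R fixes the distribution over existential moves before Split can inspect their outcomes. Stage 3 of the soundness proof shows that this restriction suffices, and Lemma 4.1 shows that it costs arbitrarily little.

## 8 Conclusion

Four rules extend HyCo to countable systems with probability and nondeterminism. For safety relations with finite choice, provability with every positive credit coincides with validity, without prophecy variables. For arbitrary countable branching and Borel relations, the same rules characterize validity against almost every opponent, up to an arbitrarily small loss of probability. Natural next steps are a mechanization and an extension to continuous distributions.
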